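# Nonmonotone Penalties and the Optimal Order of Proximal Newton Iterations for Simple Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the penalty parameter in a Newton method for simple bilevel optimization should decrease monotonically. We study the regularized proximal Newton iteration of Bai, Mordukhovich, Zeng, and Zhang. It converges quadratically with decreasing penalties when the smooth lower-level term is a strictly convex function composed with a linear map. We drop this structure, keep quadratic growth and Lipschitz Hessians, and show that the answer is then negative. Nonincreasing penalties require $\Omega(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ iterations in the worst case, already in dimension two. A schedule that raises the penalty at every fourth iteration requires only $O(\ln\ln(1/\epsilon))$. We also determine the best worst-case order of a prescribed schedule: it is exactly $2^{1/4}$ when the regularization parameter is bounded, and its supremum is exactly $\sqrt2$ otherwise.

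## 1 Introduction

Simple bilevel optimization selects, among the minimizers of one objective, a point that is best for a second objective. We consider the convex problem

$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad x\in X_\varphi^*:=\operatorname*{argmin}_{z\in\mathbb R^n}\ \varphi(z):=f(z)+g(z),\tag{1}$$

where $F$ and $f$ are smooth and $g$ may be nonsmooth and extended-real-valued. We write $S^*$ and $F^*$ for its solution set and optimal value, and set $\varphi^*:=\min\varphi$.

A standard approach replaces (1) by the penalized objectives $\varphi+\sigma_kF$. Cabot [5] and Solodov [16] analyzed proximal and gradient methods with slowly vanishing $\sigma_k$. Song et al. [17] recently obtained sharp error estimates for a fixed parameter. For general bilevel problems, Dong et al. [6] combined Newton-type updates with polynomially decreasing parameters and proved complexity bounds polynomial in $1/\epsilon$.

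The closest work is that of Bai et al. [3], which, to our knowledge, contains the only superlinear convergence theorem for this approach to (1). With exact Hessians and exact subproblem solutions, their iteration is

$$x^{k+1}=T_{\sigma_k,\alpha_k}(x^k),\qquad T_{\sigma,\alpha}(x):=\operatorname*{argmin}_y\ Q(y):=m_x(y)+\sigma M_x(y)+\frac{\sigma\alpha}{2}\|y-x\|^2.\tag{2}$$

Here $M_x$ is the second-order Taylor polynomial of $F$ at $x$, and $m_x$ is that of $f$ plus $g$. We call $\sigma$ the penalty parameter and $\alpha$ the regularization parameter. Assuming quadratic growth at both levels, Lipschitz Hessians, and $f=h\circ A$ with $h$ strictly convex, they obtain R-quadratic convergence with decreasing $\sigma_k$ and bounded $\alpha_k$.

The representation $f=h\circ A$ ensures that $\nabla^2f(x)$ annihilates the directions of $X_\varphi^*$ at every $x$. This property fails for functions as simple as $w^2/u$ on $1\le u\le2$, and its failure creates the following difficulty. A step with penalty $\sigma_k$ typically ends at distance about $\sigma_k$ from $X_\varphi^*$. There, $f$ may have curvature of size $\sigma_k$ along $X_\varphi^*$. In the next step, this curvature competes with $\sigma_{k+1}\nabla^2F$. A rapid decrease of the penalty can therefore suppress the motion that is needed to minimize $F$.

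Our main contributions are as follows. First, we show that the unchanged iteration (2) converges superlinearly for general convex $f$ if the penalty follows the pattern

$$\omega^3,\ \omega^4,\ \omega^5,\ \omega^4,$$

with $\omega$ essentially squared after each cycle. Second, we prove that the increases are necessary. In the worst case, $\ln(1/\operatorname{dist}(x^N,S^*))$ is at most the total upward variation of $\ln\sigma_k$ plus $O(N\ln N)$. Third, we prove matching bounds on the order of convergence:

| Prescribed parameters | Best worst-case R-order |
|---|---|
| $\sigma_k$ nonincreasing, $\alpha_k$ arbitrary | no order greater than $1$ |
| $\sigma_k$ arbitrary, $\alpha_k$ bounded | $2^{1/4}$ (attained) |
| $\sigma_k$ and $\alpha_k$ arbitrary | $\sqrt2$ (supremum) |

The lower bounds in the first and third rows also cover continuous adaptive rules. We further show that monotone penalties attain order $\sqrt2$ when $f$ is of class $C^4$.

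Several related ideas are known. Multistep superlinear convergence of penalty methods for regular nonlinear programs goes back at least to Gould [7]. Alternating feasibility and optimality phases is the principle of inexact restoration [11]. Regularization proportional to the distance from the solution set, used in Proposition 2(b), comes from [9, 12, 18]. Nonmonotone stepsizes are known to accelerate gradient descent [1, 8], by a different mechanism. Finally, we follow [3] in measuring the Newton output directly against $X_\varphi^*$ and $S^*$.

**Standing Assumption.** The functions $F,f:\mathbb R^n\to\mathbb R$ are convex and $C^2$, and $g$ is proper, closed, and convex. There are $\bar x\in S^*$ and $L\ge1$ such that, on the ball $\mathbb B_{1/L}(\bar x)$:

(a) $\nabla^2f$ and $\nabla^2F$ are $L$-Lipschitz, and $\|\nabla F\|,\|\nabla^2F\|\le L$;

(b) $\varphi(x)-\varphi^*\ge\operatorname{dist}(x,X_\varphi^*)^2/L$;

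(c) $F(z)-F^*\ge\operatorname{dist}(z,S^*)^2/L$ for $z\in X_\varphi^*$.

Condition (b) is equivalent, up to constants, to the metric subregularity of $\partial\varphi$ assumed in [3]; see [2]. We denote the class of these problems by $\mathcal P_L$.

Section 2 fixes the notation and the notion of order. Section 3 presents the schedules and proves their convergence. Section 4 establishes the lower bounds.

## 2 Preliminaries

Let $\pi$ be the projection onto $X_\varphi^*$, and set

$$t(x):=\|x-\pi(x)\|,\qquad\Delta(x):=F(\pi(x))-F^*,\qquad\mu:=\sigma\alpha.$$

We work in $U:=\mathbb B_{r_0}(\bar x)\cap\operatorname{dom}g$, where $r_0:=1/(4L^2)$. The projections onto $X_\varphi^*$ and $S^*$ are nonexpansive and fix $\bar x$, so they map $U$ into itself. On $U$, the function $\Delta$ is $L$-Lipschitz, and

$$\operatorname{dist}(x,S^*)\le t(x)+\sqrt{L\Delta(x)}.\tag{3}$$

For a symmetric matrix $H$, we write $H[d]^2:=\langle Hd,d\rangle$.

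**Definition 1.**

(i) A *schedule* is a prescribed sequence $(\sigma_k,\alpha_k)\in(0,1]\times(0,\infty)$.

(ii) A *continuous rule* chooses $(\sigma_k,\alpha_k)\in(0,1]\times(0,\infty)$ as a continuous function of $x^0,\dots,x^k$ and of the values, gradients, and Hessians of $f$ and $F$ at these points. This function may depend on $k$ and $g$ arbitrarily.

(iii) A schedule or rule has *order* $q>1$ on $\mathcal P_L$ if there are $r,c>0$ such that
$$\operatorname{dist}(x^k,S^*)\le\exp(-cq^k)\qquad\forall\,k\ge0$$
for every problem in $\mathcal P_L$ and every $x^0\in\operatorname{dom}g\cap\mathbb B_r(\bar x)$.

Every schedule is a continuous rule. So is the local parameter rule of [3], with exact subproblems and the penalty capped at $1$.

## 3 Penalty Schedules with Local Superlinear Convergence

In this section, we construct three schedules and establish their local rates.

### 3.1 Penalty Schedules

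Each schedule consists of cycles $j=0,1,\dots$, governed by a scale $\omega=\omega_j$. Fix $\bar\alpha>0$ and an integer $m\ge3$.

**Schedule A.** Use the four pairs
$$(\sigma,\alpha)=(\omega^3,\bar\alpha),\ (\omega^4,\bar\alpha),\ (\omega^5,\bar\alpha),\ (\omega^4,\omega),$$
and set $\omega_{j+1}:=\omega^2\ln(1/\omega)$.

**Schedule B.** Use the two pairs $(\omega^{2m},\omega^{-m})$ and $(\omega^{2m-1},\omega)$, and set $\omega_{j+1}:=\omega^{2-2/m}$.

**Schedule C.** Use the single pair $(\omega^{2+\sqrt2},\omega^{\sqrt2-1})$, and set $\omega_{j+1}:=\omega^{\sqrt2}\ln(1/\omega)$.

In Schedule A, the first three steps improve feasibility. The fourth raises the penalty above the remaining curvature of $f$ along $X_\varphi^*$ and squares the upper-level error. The logarithms serve only to absorb unknown constants.

### 3.2 Structural Properties and Local Estimates

Let $E:=\operatorname{span}(X_\varphi^*-X_\varphi^*)$. The curvature of $f$ along the lower-level solution set is

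$$\lambda(x):=\max\{\nabla^2f(x)[e]^2:\ e\in E,\ \|e\|\le1\}.$$

It vanishes identically in the setting of [3]. The next proposition describes what remains true in general. The constancy of the gradient is classical [4, 10].

**Proposition 1.** *The gradient $\nabla f$ has a constant value $\bar v$ on $X_\varphi^*$. For $x\in U$ and $e\in E$,*

$$\|\nabla^2f(x)e\|\le L\,t(x)\|e\|,\qquad|\langle\nabla f(x)-\bar v,e\rangle|\le\tfrac L2\,t(x)^2\|e\|.\tag{4}$$

*In particular, $\lambda(x)\le L\,t(x)$. If $f\in C^4$, then $\lambda(x)\le K\,t(x)^2$ on $U$, where $K$ depends only on a bound for $D^4f$ on $U$.*

*Proof.* Let $p,z\in X_\varphi^*$. Since $-\nabla f(p)\in\partial g(p)$ and $-\nabla f(z)\in\partial g(z)$, monotonicity gives

$$\int_0^1\nabla^2f(p+\tau(z-p))[z-p]^2\,d\tau=\langle\nabla f(z)-\nabla f(p),z-p\rangle\le0.$$

The Hessian is continuous and positive semidefinite, so it annihilates $z-p$ along $[p,z]$. Hence $\nabla f(z)=\nabla f(p)$, and $\nabla^2f(p)e=0$ for all $e\in E$. Taking $p=\pi(x)$ and using the Lipschitz continuity of $\nabla^2f$ proves (4).

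If $f\in C^4$, the nonnegative $C^2$ function $\nabla^2f(\cdot)[e]^2$ vanishes at $p$, and so does its gradient. Taylor's formula gives the last assertion. ∎

In the rest of this section, $C$ denotes constants depending only on $L$, $\bar\alpha$, and the constant $K$ in the statement at hand. We first estimate the lower-level model.

**Lemma 1.** *Let $x,y\in U$, $p:=\pi(x)$, $t:=t(x)$, and $s\in X_\varphi^*$. Then*

$$m_x(y)-m_x(p)\ge\frac{t(y)^2}{2L}-Ct^2\|y-p\|,\tag{5}$$

$$m_x(s)-m_x(p)\le Ct^2\|s-p\|+\tfrac12\lambda(x)\|s-p\|^2.\tag{6}$$

*Proof.* Set $H:=\nabla^2f(x)$ and $r:=\nabla f(x)+H(p-x)-\bar v$, so that $\|r\|\le Lt^2/2$. Define $\ell(y):=g(y)-g(p)+\langle\bar v,y-p\rangle$. Then

$$m_x(y)-m_x(p)=\langle r,y-p\rangle+\tfrac12H[y-p]^2+\ell(y).$$

Since $\varphi$ and $\nabla f$ are constant on $X_\varphi^*$, we have $\ell=0$ there. This proves (6).

Now let $z:=\pi(y)$. On $[z,y]$, the Hessian of $f$ differs from $H$ by at most $2Lr_0$. Therefore

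$$\frac{t(y)^2}{L}\le\varphi(y)-\varphi(z)=\ell(y)+f(y)-f(z)-\langle\bar v,y-z\rangle\le\ell(y)+\tfrac12H[y-z]^2+\frac{t(y)^2}{4L}.$$

By (4), $H\succeq0$, and $\|z-p\|\le\|y-p\|$,

$$\tfrac12H[y-p]^2\ge\tfrac12H[y-z]^2-Lt\|y-p\|\,t(y)\ge\tfrac12H[y-z]^2-\frac{t(y)^2}{4L}-L^3t^2\|y-p\|^2.$$

Combining these estimates and using $\|y-p\|\le1$ gives (5). ∎

We next bound the two errors of a Newton output in terms of the step length.

**Lemma 2.** *Let $x\in U$ and $\sigma\le1$, and suppose that $y:=T_{\sigma,\alpha}(x)\in U$. Set $d:=y-x$ and $t:=t(x)$. If $(t+\mu)\|d\|\le K\sigma$, then*

$$t(y)\le C\sigma,\qquad\sqrt{\Delta(y)}\le C\left(\sqrt\sigma+\|d\|^2+\frac{t^2+(\lambda(x)+\mu)\|d\|}{\sigma}\right).\tag{7}$$

*Proof.* Set $H:=\nabla^2f(x)$, $p:=\pi(x)$, $z:=\pi(y)$, $t_+:=t(y)$, and

$$R:=\nabla f(y)-\nabla f(x)-Hd=\int_0^1[\nabla^2f(x+\tau d)-H]\,d\;d\tau.$$

Write $d=(z-p)+d'$, where $\|z-p\|\le\|d\|$ and $\|d'\|\le t+t_+$. Apply (4) and the convexity of $t(\cdot)$ to the part $z-p$, and the Lipschitz continuity of $\nabla^2f$ to the part $d'$. This gives

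$$\|R\|\le L\|d\|(2t+t_+).$$

Optimality in (2) means that

$$v:=R-\sigma\nabla M_x(y)-\mu d\in\partial\varphi(y).$$

Thus $t_+^2/L\le\langle v,y-z\rangle$, and so $t_+\le L\|v\|$. Since $\|\nabla M_x(y)\|\le2L$ and $L^2\|d\|\le1/2$, we obtain $t_+\le C\sigma+t_+/2$. Hence $t_+\le C\sigma$ and $\|v\|\le C\sigma$.

For a unit vector $e\in E$, the same splitting gives $|\langle Hd,e\rangle|\le\lambda(x)\|d\|+Lt(t+t_+)$. Together with the second estimate in (4), applied at $x$ and $y$, this yields

$$|\langle R,e\rangle|\le C(t^2+t_+^2)+\lambda(x)\|d\|.$$

Let $s:=\operatorname{Proj}_{S^*}(z)$, so that $\|z-s\|\le\sqrt{L\Delta(y)}$. Since $\langle v,y-s\rangle\ge0$, we have $-\langle v,z-s\rangle\le\|v\|t_+\le C\sigma^2$. By the convexity of $F$,

$$\begin{aligned}\Delta(y)&\le\langle\nabla F(z),z-s\rangle\le\frac{\langle R-\mu d-v,\,z-s\rangle}{\sigma}+C(t_++\|d\|^2)\|z-s\|\\&\le C\sigma+C\left(\sigma+\|d\|^2+\frac{t^2+(\lambda(x)+\mu)\|d\|}{\sigma}\right)\sqrt{\Delta(y)}.\end{aligned}$$

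Solving this quadratic inequality proves (7). ∎

### 3.3 Local Superlinear Convergence

The following proposition covers every step of the three schedules.

**Proposition 2.** *For every $K\ge1$, there are $C,\bar\omega>0$ with the following property. Let $0<\omega\le\bar\omega$, and let $x\in\operatorname{dom}g\cap\mathbb B_{r_0/2}(\bar x)$ satisfy*

$$t(x)\le K\omega^i,\qquad\Delta(x)\le K\omega^2.$$

*Suppose that one of the following holds:*

*(a) $i\ge2$ and $(\sigma,\alpha)=(\omega^{i+1},\bar\alpha)$;*

*(b) $i\ge2$ and $(\sigma,\alpha)=(\omega^{2i},\omega^{-i})$;*

*(c) $i\ge5$ and $(\sigma,\alpha)=(\omega^{i-1},\omega)$;*

*(d) $i=1+\sqrt2$, $(\sigma,\alpha)=(\omega^{i+1},\omega^{\sqrt2-1})$, and $\lambda(x)\le K\,t(x)^2$.*

*Then $x^+:=T_{\sigma,\alpha}(x)$ satisfies*

$$\|x^+-x\|\le C\omega,\qquad t(x^+)\le C\sigma,\qquad\Delta(x^+)\le C\omega^2.$$

*In cases (c) and (d), moreover, $\Delta(x^+)\le C\alpha^2\omega^2$.*

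*Proof.* Set $t:=t(x)$, $p:=\pi(x)$, and $s:=\operatorname{Proj}_{S^*}(p)$. Both $p$ and $s$ lie within $C\omega$ of $x$.

We first bound the step. Let $y\in U$ and $\rho:=\|y-x\|$. Since $\langle\nabla F(s),\pi(y)-s\rangle\ge0$ and $\|\nabla M_x(s)-\nabla F(s)\|\le C\omega^2$, the convexity of $M_x$ gives

$$M_x(y)\ge M_x(s)-L\,t(y)-C\omega^2\|y-s\|.$$

Combining this with (5) and minimizing over $t(y)$, we obtain

$$Q(y)\ge m_x(p)+\sigma M_x(s)+\frac\mu2\rho^2-C\sigma^2-C(t^2+\sigma\omega^2)(\rho+\omega).\tag{8}$$

In cases (a), (c), and (d), $\mu$ equals $\bar\alpha\omega^{i+1}$, $\omega^i$, and $\omega^{2i-1}$, respectively. In each of these cases,

$$\sigma^2\le C\mu\omega^2,\qquad t^2+\sigma\omega^2\le C\mu\omega.\tag{9}$$

Choose $y^0:=p$ in case (a), and $y^0:=s$ in cases (c) and (d). Then

$$Q(y^0)\le m_x(p)+\sigma M_x(s)+C\mu\omega^2.$$

In case (a), this follows from $M_x(p)-M_x(s)\le\Delta(x)+C\omega^3$. In cases (c) and (d), it follows from (6), (9), and $\lambda(x)\le C\mu$. By (8) and (9), the inequality $Q(y)\le Q(y^0)$ now implies $\rho^2\le C\omega(\rho+\omega)$, and hence $\rho\le C\omega$.

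In case (b), choose $y^0:=p$, and note that $t\le K\mu$ and $\sigma=\mu^2$. By (5) and $M_x(y)\ge M_x(p)-C\|y-p\|$, the inequality $Q(y)\le Q(p)$ implies

$$\mu\rho^2\le\mu t^2+C\mu^2(\rho+t).$$

Hence $\rho\le C\mu=C\omega^i$.

In all cases, the convex set $\{Q\le Q(y^0)\}$ contains $y^0\in U$. For small $\bar\omega$, its intersection with $\mathbb B_{r_0}(\bar x)$ lies in $\mathbb B_{3r_0/4}(\bar x)$. The whole set therefore lies in $U$, and the bounds on $\rho$ apply to $y=x^+$. They give $(t+\mu)\|x^+-x\|\le C\sigma$, so Lemma 2 yields $t(x^+)\le C\sigma$.

It remains to estimate $\Delta(x^+)$. In case (a), $Q(x^+)\le Q(p)$ and (5) give

$$\sigma[M_x(x^+)-M_x(p)]\le Ct^2\omega+\mu t^2/2\le C\sigma\omega^2.$$

Thus $F(x^+)\le F(p)+C\omega^2$, and $\Delta(x^+)\le F(x^+)-F^*+L\,t(x^+)\le C\omega^2$. In case (b), $\Delta(x^+)\le\Delta(x)+L\|x^+-x\|\le C\omega^2$. In cases (c) and (d), (7), (9), and $\lambda(x)\le C\mu$ give

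$$\sqrt{\Delta(x^+)}\le C(\sqrt\sigma+\omega^2+\alpha\omega)\le C\alpha\omega.$$

The proof is complete. ∎

**Theorem 1.** *Let $\omega_0>0$ be sufficiently small.*

*(i) Schedule A satisfies $\alpha_k\le\bar\alpha$ and has order $2^{1/4}$ on $\mathcal P_L$.*

*(ii) Schedule B has order $\sqrt{2-2/m}$ on $\mathcal P_L$.*

*(iii) Schedule C has decreasing parameters. It has order $\sqrt2$ on any subclass of $\mathcal P_L$ in which $f\in C^4$ and $D^4f$ is uniformly bounded on $U$.*

*In each case, the iterates converge to a point of $S^*$ with the same R-order.*

*Proof.* Set $a_j:=\ln(1/\omega_j)$. In Schedules A and C, we have $a_{j+1}=\theta a_j-\ln a_j$ with $\theta=2$ and $\theta=\sqrt2$, respectively. For large $a_0$, this sequence increases, and

$$a_0\ge\theta^{-j}a_j\ge a_0-\sum_{l\ge0}\theta^{-l-1}\ln(\theta^la_0)\ge a_0/2.$$

In Schedule B, $a_j=(2-2/m)^ja_0$. In all three schedules, $\omega_{j+1}\le\omega_j/2$ when $\omega_0$ is small.

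Let $i_0$ equal $2$, $m$, and $1+\sqrt2$ for Schedules A, B, and C, respectively. Take $x^0\in\operatorname{dom}g$ with $\|x^0-\bar x\|\le\omega_0^{i_0}/L$. We prove by induction that cycle $j$ starts at a point with

$$t\le\omega_j^{i_0},\qquad\Delta\le\omega_j^2.\tag{10}$$

This holds for $j=0$. Assume it for $j$, and write $\omega=\omega_j$.

- For Schedule A, apply Proposition 2(a) with $i=2,3,4$, and then (c) with $i=5$. The cycle ends with $t\le C\omega^4$ and $\Delta\le C\omega^4$.
- For Schedule B, apply (b) with $i=m$, and then (c) with $i=2m$. The cycle ends with $t\le C\omega^{2m-1}$ and $\Delta\le C\omega^4$.
- For Schedule C, apply (d), using Proposition 1. The cycle ends with $t\le C\omega^{\sqrt2\,i_0}$ and $\Delta\le C\omega^{2\sqrt2}$.

Each cycle uses the proposition at most four times, so $C$ is independent of $j$. For small $\omega_0$, these bounds imply (10) for $j+1$. The steps of cycle $j$ have total length at most $C\omega_j$. All iterates thus stay within $C\omega_0<r_0/2$ of $\bar x$, which justifies the applications of Proposition 2.

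Summing the step lengths shows that the iterates converge to some $x^\infty$, with $\|x^k-x^\infty\|\le C\omega_j$ during cycle $j$. By (3) and (10), $x^\infty\in S^*$. The stated orders follow from the growth of $a_j$ and the cycle lengths. ∎

**Remark 1.** Theorem 1 tolerates inexact subproblem solutions. One may take any $x^{k+1}\in\operatorname{dom}g$ within distance $\sigma_k$ of $T_{\sigma_k,\alpha_k}(x^k)$. Indeed, $t$ and $\Delta$ are Lipschitz, and each upper bound in Proposition 2 is at least a constant multiple of $\sigma$.

## 4 Lower Bounds and Optimal Orders

We now show that parts (i) and (ii) of Theorem 1 cannot be improved, and that the penalty must increase. Throughout this section, $N$ is a large number of iterations, and

$$\varepsilon:=N^{-3},\qquad\gamma:=N^{-5}.$$

Constants are independent of $N$, and $o(1)$ refers to $N\to\infty$, uniformly over the iterations.

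### 4.1 A Family of Planar Problems

Fix an even $C^\infty$ probability density $\kappa$ supported in $[-1,1]$ with $\kappa(0)=2$, and set

$$\chi(s,w):=\int(s+w\xi)_+\,\kappa(\xi)\,d\xi.$$

This function is convex and positively homogeneous. It is smooth away from the origin and equals $s_+$ when $|s|\ge|w|$. For $w\ne0$, we have $\chi_{ss}=\kappa(s/w)/|w|$ and $\|D^l\chi\|\le C|w|^{1-l}$ for $l=1,2,3$.

Given $\beta\in\{0,1\}$, centers $c_j\in[0,1]$, and weights $\varepsilon_j\in[0,\varepsilon]$, define for $x=(u,w)$

$$B:=1+\beta u-\sum_{j=0}^{N-1}\varepsilon_j\chi(c_j-u,w),\qquad f:=\frac{w^2}{2B}+\frac{|w|^3}{3},\qquad F:=\frac{u^2}{2}+\frac{|u|^3}{3}+\frac{(w-1)^2}{2}.\tag{11}$$

Let $g$ be the indicator of a triangle $D\subset\{u\ge0\}\cap\mathbb B_{2/N}(0)$ with a vertex at the origin.

**Lemma 3.** *There is an absolute constant $L_0$ such that, for large $N$ and after a modification of $f$ outside $\mathbb B_{1/4}(0)$, these problems belong to $\mathcal P_{L_0}$ with $S^*=\{0\}$. On $D$, the function $f$, its gradient, and its Hessian are jointly continuous in $x$, the centers, and the weights. Moreover, on $D\cap\{w\neq0\}$, we have $B=1+o(1)$, $f_{ww}=1+o(1)$, and*

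$$\begin{aligned}f_{uu}&=\frac{w^2B_u^2}{B^3}+\frac{|w|}{2B^2}\sum_j\varepsilon_j\,\kappa\Big(\frac{c_j-u}{w}\Big),&f_{uw}&=-w\Big(\frac{\beta}{B^2}+O(N^{-2})\Big),\\a&:=wf_{ww}-f_w=w|w|+O(N^{-2}w^2),&b&:=f_u-wf_{uw}=w^2\Big(\frac{\beta}{2B^2}+O(N^{-2})\Big).\end{aligned}\tag{12}$$

*These four quantities vanish when $w=0$.*

*Proof.* On $\mathbb B_{1/2}(0)$, the function $B$ is concave and takes values in $[1/4,3/2]$. The map $(w,y)\mapsto w^2/y$ is convex and nonincreasing in $y>0$, so $f$ is convex there.

We have $\|D^l(1/B)\|\le C|w|^{1-l}$ for $l=1,2,3$. Hence the third derivatives of $f$ are uniformly bounded off $\{w=0\}$. As $w\to0$, uniformly in the parameters, $\nabla f\to0$ and $\nabla^2f-\operatorname{diag}(0,1/B)\to0$. Thus $f$ is $C^2$ with a uniformly Lipschitz Hessian, and the continuity assertion holds. Differentiating (11) and using $\sum_j\varepsilon_j\le N^{-2}$ gives the stated formulas.

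To extend $f$, take a smooth cutoff $\zeta$ equal to $1$ on $\mathbb B_{1/3}(0)$ and supported in $\mathbb B_{1/2}(0)$. For a large absolute constant $K$, the function $\zeta f+K(\|x\|-1/4)_+^3$ is convex and $C^2$ on $\mathbb R^2$.

Finally, $f(u,0)=0$ and $f\ge w^2/3$ on $D$. Hence $X_\varphi^*=D\cap\{w=0\}$. Both triangles used below contain $(u,0)$ whenever they contain $(u,w)$, and we restrict the family to such triangles. Then $t(x)=|w|$ on $D$, and $F(u,0)-F(0)\ge u^2/2$ gives the remaining assertions. ∎

Fix $x=(u,w)\in D$ and set

$$D_1:=f_{uu}+\mu+\sigma(1+2u),\qquad D_2:=f_{ww}+\sigma+\mu.$$

The partial derivatives of the smooth part of $Q$ at a point $(u_+,w_+)$ are

$$\begin{aligned}Q_u&=D_1(u_+-u)+\sigma(u+u^2)+b+f_{uw}w_+\\&=D_1u_+-(f_{uu}+\mu)u-\sigma u^2+b+f_{uw}w_+,\\Q_w&=D_2w_+-a-\mu w-\sigma+f_{uw}(u_+-u).\end{aligned}\tag{13}$$

From here on, $(u_+,w_+)$ denotes the next iterate or a candidate for it.

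### 4.2 Lower Bounds for Continuous Rules

In this subsection, we take $\beta=0$, $\varepsilon_j=\varepsilon$ for all $j$, and

$$D:=\{0\le N^2w\le u\le N^{-2}\}.$$

The next lemma limits the progress of a step taken above a center, whatever its parameters.

**Lemma 4.** *Let $x=(u,w)\in D$ with $w>0$ and $u=c_j$ for some $j$. For large $N$ and all $\sigma\in(0,1]$ and $\alpha>0$, the point $(u_+,w_+):=T_{\sigma,\alpha}(x)$ satisfies*

$$u_+\ge\gamma u\max\left\{u,\ \min\Big\{1,\frac{w+\mu}{\sigma}\Big\}\right\},\qquad w_+\ge\gamma\,\frac{w^2+\mu w+\sigma}{1+\mu}.\tag{14}$$

*Proof.* Write $\eta:=f_{uu}(x)$. By (12),

$$\varepsilon w\le\eta\le1,\qquad|f_{uw}|\le CN^{-2}w\le CN\eta,\qquad|b|\le CN^{-2}w^2\le\eta u/2,\qquad a\ge\tfrac34w^2.$$

Since $N^2w_+\le u_+$, we also have $|f_{uw}|w_+\le D_1u_+$. Therefore

$$Q_u\le2D_1u_+-(\eta/2+\mu)u-\sigma u^2.\tag{15}$$

If $u_+=N^{-2}$, then $u_+\ge u$. Otherwise the direction $(1,0)$ is feasible, so $Q_u\ge0$, and (15) gives

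$$u_+\ge\frac u8\cdot\frac{\eta+\mu+\sigma u}{\eta+\mu+\sigma}.$$

The last fraction is at least $u$, and also at least $\frac\varepsilon2\min\{1,(w+\mu)/\sigma\}$. This proves the first estimate in (14).

For the second estimate, suppose first that $N^2w_+<u_+$. Then $Q_w\ge0$ and $Q_u\le0$, with $Q_u=0$ if $u_+<u$. For either sign of $u_+-u$, (13) gives

$$\eta|u_+-u|\le2\sigma u+|b|+|f_{uw}|w_+.$$

Multiplying by $|f_{uw}|/\eta\le CN$ yields $|f_{uw}(u_+-u)|\le CN^{-1}(\sigma+w^2+w_+)$. Hence $Q_w\ge0$ implies

$$(D_2+1)w_+\ge\tfrac12(w^2+\mu w+\sigma),$$

which suffices because $D_2\le3+\mu$.

Suppose next that $N^2w_+=u_+$. If $u_+=N^{-2}$, then $w_+=N^{-4}\ge2\gamma$, and the estimate holds. Otherwise the direction $(N^2,1)$ is feasible, so $N^2Q_u+Q_w\ge0$. Using (15) and $|f_{uw}|u\le N^2\eta u/2$, we obtain

$$a+\mu w+\sigma\le(2N^2D_1+|f_{uw}|)u_++D_2w_+\le CN^4(1+\mu)w_+.$$

This proves (14). ∎

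A fixed-point argument now places a center under every iterate. Define the upward variation of the penalty by

$$V_N:=\sum_{k=0}^{N-2}\max\{0,\ \ln(\sigma_{k+1}/\sigma_k)\}.$$

**Theorem 2.** *For every sufficiently large $N$ and every continuous rule, there is a planar problem in $\mathcal P_{L_0}$, with strongly convex $F$ and an initial point within $2N^{-2}$ of its solution, such that*

$$\operatorname{dist}(x^N,S^*)\ge N^{-11N}e^{-V_N}\tag{16}$$

*and*

$$\operatorname{dist}(x^N,S^*)\ge\exp\big(-12\cdot2^{N/2}N\ln N\big).\tag{17}$$

*Proof.* Start at $x^0:=(N^{-2},N^{-4})$. For centers $c\in[0,N^{-2}]^N$, let $(u_k(c),w_k(c))\in D$ be the iterates. The minimizer over $D$ of a strongly convex quadratic depends continuously on its coefficients. By Lemma 3 and the continuity of the rule,

$$c\mapsto(u_0(c),\dots,u_{N-1}(c))$$

is therefore a continuous map of the cube into itself. Brouwer's theorem gives centers with $c_k=u_k$ for all $k<N$. We fix this problem. By induction, $w_k>0$ and Lemma 4 applies at every step.

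To prove (16), set $\Phi_k:=u_k\min\{1,w_k/\sigma_k\}$. If $\mu_k\ge\sigma_k$, then (14) gives $u_{k+1}\ge\gamma u_k$ and $w_{k+1}\ge\gamma\min\{w_k,\sigma_k\}$. If $\mu_k<\sigma_k$, it gives $u_{k+1}\ge\gamma\Phi_k$ and $w_{k+1}\ge\gamma\sigma_k/2$. In both cases,

$$u_{k+1}\min\{1,w_{k+1}/\sigma_k\}\ge\tfrac12\gamma^2\Phi_k.$$

Consequently, $\Phi_{k+1}\ge\frac12\gamma^2\min\{1,\sigma_k/\sigma_{k+1}\}\Phi_k$ and $u_N\ge\frac12\gamma^2\Phi_{N-1}$. Since $\Phi_0\ge N^{-6}$, we get

$$u_N\ge N^{-6}(\gamma^2/2)^Ne^{-V_N},$$

which implies (16).

To prove (17), set $E_k:=\ln(1/u_k)$, $W_k:=\ln(1/(u_kw_k))$, and $G:=11\ln N$. If $\sigma_k\le w_k+\mu_k$, then $u_{k+1}\ge\gamma u_k$ and $w_{k+1}\ge\gamma w_k^2$, so

$$E_{k+1}\le E_k+G,\qquad W_{k+1}\le2W_k+G.$$

Otherwise $\mu_k<1$, $u_{k+1}\ge\gamma\max\{u_k^2,u_kw_k/\sigma_k\}$, and $w_{k+1}\ge\gamma\sigma_k/2$, so

$$E_{k+1}\le2E_k+G,\qquad W_{k+1}\le W_k+G.$$

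Thus each step doubles at most one of the two quantities. If $l$ steps are of the second kind, then $E_N\le2^l(W_0+NG)$ and $E_N\le W_N\le2^{N-l}(W_0+NG)$. Since $W_0=6\ln N$, this proves (17). ∎

**Remark 2.** The dependence on $V_N$ in (16) is sharp. For Schedule A and $N=4J$, the identity $a_{j+1}-a_j=a_j-\ln a_j$ gives

$$V_N=\sum_{j<J}a_j=a_J+O(N^2),\qquad\operatorname{dist}(x^N,S^*)\le Ce^{-a_J}.$$

Since $a_J$ grows like $2^{N/4}$, the worst-case error of Schedule A at these iterations is $\exp(-(1+o(1))V_N)$.

### 4.3 The Lower Bound for Bounded Regularization

When $\alpha_k$ is bounded, the regularization cannot prevent motion along $X_\varphi^*$. This motion in turn limits how fast feasibility improves. We exploit it by choosing the weights in (11) one at a time, in the manner of a resisting oracle [13, 14].

**Theorem 3.** *Fix $\bar\alpha>0$ and $q>2^{1/4}$. For every sufficiently large $N$ and every schedule with $\alpha_k\le\bar\alpha$, there is a planar problem in $\mathcal P_{L_0}$, with an initial point within $e^{-N}$ of its solution, such that*

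$$\operatorname{dist}(x^N,S^*)\ge N^{-5}\exp(-Nq^N).$$

*Proof.* Constants may now depend on $\bar\alpha$ and $q$. Set

$$\eta_k:=\exp(-Nq^k),\qquad\theta:=\frac1{4(1+\bar\alpha)}.$$

Let $k_0$ be the largest $k\in\{1,\dots,N\}$ with $\sigma_{k-1}>\eta_k^2$, and let $k_0:=0$ if there is none. Then

$$\sigma_k\le\eta_{k+1}^2\qquad\text{for }k_0\le k<N.\tag{18}$$

Write $\eta:=\eta_{k_0}$, and take

$$\beta=1,\qquad D:=\{|w|\le\eta u,\ u\le\eta/N\},\qquad x^0:=(\eta/N,\ \eta^2/N).$$

*Step 1: We have $x^{k_0}=x^0$ for all centers and weights.* Suppose that $k_0\ge1$, and consider step $k_0-1$ from an arbitrary point of $D$. Here $\sigma>\eta^2$, so $|w|\le\sigma/N$ on $D$ and $D_1\le C\sigma$. Evaluating (13) at the vertex $x^0$ gives

$$Q_u=O(\sigma\eta/N),\qquad Q_w=-\sigma+O(\sigma/N).$$

The derivatives along the two edge directions $(0,-1)$ and $(-1,-\eta)$ are positive. Hence $x^0$ minimizes $Q$ over $D$.

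*Step 2: The choice of one weight.* Start with all weights equal to zero. For $k=k_0,\dots,N-1$, we set $c_k:=u_k$ and choose $\varepsilon_k$, maintaining

$$w_k\ne0,\qquad u_k\ge\gamma\eta_k,\qquad u_{j+1}\le(1-\theta/5)u_j\quad(k_0\le j<k).\tag{19}$$

For $k_0\le j<k$, we then have $u_j-u_k>\max\{|w_j|,|w_k|\}$. The new term of $B$ therefore vanishes near $x^{k_0},\dots,x^{k-1}$. Together with Step 1, this shows that choosing $\varepsilon_k$ does not change $x^{k_0},\dots,x^k$. Also, the earlier terms contribute nothing to the sum in (12) at $x^k$.

We drop the index $k$ from $u,w,\sigma,\mu$. By (18) and (19), each of $u$, $|w|/u$, and $\sigma/u$ is at most $N^5e^{-N}$. Let $(u_+,w_+)$ be the unconstrained minimizer of the smooth part of $Q$; Step 3 will show that it lies in $D$. Put $\rho:=1-u_+/u$. Eliminating $w_+$ from $Q_u=Q_w=0$ gives

$$\Big(D_1-\frac{f_{uw}^2}{D_2}\Big)\rho u=\sigma(u+u^2)+b+\frac{f_{uw}(a+\mu w+\sigma)}{D_2}.$$

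By (12), it follows that

$$\rho=(1+o(1))\,\frac{\sigma+w^2/(2u)}{\sigma+\mu+\tilde h},\qquad\tilde h:=f_{uu}-\frac{f_{uw}^2}{D_2}=(1+o(1))\,\varepsilon_k|w|+O(w^2).\tag{20}$$

Here $\tilde h\ge0$ by convexity, and $\rho$ is continuous in $\varepsilon_k$. Moreover, $D_2=1+o(1)$, and whenever $\rho\le2$,

$$D_2w_+=\sigma+\mu w-(\rho+o(1))\,wu.\tag{21}$$

*Case 1: $\sigma\le\theta\varepsilon|w|/2$.* By (20), $\rho\ge2\theta$ for $\varepsilon_k=0$, and $\rho\le\theta$ for $\varepsilon_k=\varepsilon$. Thus both $\rho=\theta$ and $\rho=2\theta$ can be attained. The two corresponding values of (21) differ by $(\theta+o(1))|w|u$ in absolute value. Choose a weight for which $|w_+|\ge\theta|w|u/3$. Then

$$u_+\ge u/2,\qquad|u_+w_+|\ge\gamma u\,|uw|,\qquad|w_+|\le C(\sigma+|w|u).\tag{22}$$

*Case 2: $\sigma>\theta\varepsilon|w|/2$.* Choose $\varepsilon_k:=\varepsilon$. Now $\tilde h\le4\sigma/\theta$ and $w^2/u=o(\sigma)$, so $\theta/5\le\rho\le2$. Since $|w|u=o(\sigma)$, (21) gives $w_+=(1+o(1))\sigma$. From $Q_u=0$,

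$$D_1u_+\ge f_{uu}u-|b|-|f_{uw}w_+|\ge\varepsilon|w|u/2.$$

Using $D_1\le C\sigma$ and (18), we obtain

$$u_+\ge\gamma\,|uw|/\eta_{k+1}^2,\qquad|u_+w_+|\ge\gamma\,|uw|,\qquad|w_+|\le2\sigma.\tag{23}$$

In both cases, $w_+\ne0$ and $\rho\ge\theta/5$.

*Step 3: Closing the induction.* For all integers $l\ge0$,

$$3+l\le3\cdot2^{(l+1)/4}.\tag{24}$$

This is checked directly for $l\le3$, with equality at $l=3$. For larger $l$, it follows from $7/6<2^{1/4}$. Since $q>2^{1/4}$, there is therefore $\delta>0$ such that

$$3q^{l+1}-3-l\ge\delta(l+1)^2\qquad\forall\,l\ge0.\tag{25}$$

Call an index $i$ a *checkpoint* if $i=k_0$ or if step $i-1\ge k_0$ falls under Case 2. Along with (19), we prove that every checkpoint satisfies

$$u_i\ge\gamma\eta_i,\qquad|u_iw_i|\ge\gamma\eta_i^3.\tag{26}$$

Both (19) and (26) hold at $k_0$. Let $k=i+l$, where $i$ is the last checkpoint not exceeding $k$. Repeated use of (22) gives $u_{i+j}\ge\gamma^{j+1}\eta_i$ for $j\le l$, and hence

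$$|u_kw_k|\ge\gamma^{(l+1)^2}\eta_i^{3+l}\ge\eta_{k+1}^3.$$

The last inequality follows from (25) once $\delta N\ge5\ln N$. If step $k$ falls under Case 2, then (23) shows that $(u_+,w_+)$ satisfies (26) at index $k+1$. If it falls under Case 1, then $u_+\ge\gamma\eta_k/2\ge\gamma\eta_{k+1}$. Thus $\gamma\eta_{k+1}\le u_+<u$ in both cases.

It remains to check feasibility. By (18),

$$\sigma\le\eta_{k+1}u_+/\gamma\le N^5e^{-(q-1)N}\eta u_+=o(\eta u_+).$$

In Case 1, also $|w|u\le\eta u^2=o(\eta u_+)$. By (22) and (23), $|w_+|\le\eta u_+$. Hence $(u_+,w_+)$ lies in $D$ and equals $x^{k+1}$. This completes the induction and gives $u_N\ge\gamma\eta_N$. ∎

The equality case $l=3$ in (24) corresponds to the three feasibility steps of Schedule A. Combining the preceding results gives the classification announced in the introduction.

**Theorem 4.** *Let $L\ge L_0$ and $\bar\alpha>0$. The following assertions hold for iteration (2) on $\mathcal P_L$.*

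*(i) No continuous rule with nonincreasing penalties has an order greater than $1$. Such a rule needs $\Omega(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ iterations to guarantee $\operatorname{dist}(x^k,S^*)\le\epsilon$ from then on.*

*(ii) The largest order of a schedule with $\alpha_k\le\bar\alpha$ is $2^{1/4}$.*

*(iii) The supremum of the orders of all schedules is $\sqrt2$. The same holds for continuous rules.*

*Proof.* For large $N$, the initial points in Theorems 2 and 3 lie in any prescribed neighborhood of the solution. Assertion (i) follows from (16) with $V_N=0$. Assertion (ii) follows from Theorems 1(i) and 3. Assertion (iii) follows from (17) and Theorem 1(ii), letting $m\to\infty$. ∎

**Remark 3.** All rates here are local R-orders in the sense of [15], taken uniformly over $\mathcal P_L$. The lower bounds concern iteration (2), not all second-order methods, and the hard problem may depend on $N$. We have not determined whether an adaptive rule with bounded $\alpha_k$ can exceed $2^{1/4}$, and we do not claim that Theorem 1(iii) is optimal for smoother data.
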